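\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newcommand{\hc}{\mathrm{HC}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof that the Two-Sample Higher Criticism\\ Detects Sparse Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Huang's theorem on the power of the two-sample higher criticism test against sparse positive shifts. Under the null, we compare the ranks with independent coin tosses. Under the alternative, we bound the statistic from below by a difference of two square roots, which removes its random denominator. The proof uses no limit theorem, gives finite-sample bounds on both errors, and needs fewer assumptions than the original.
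\end{abstract}

\section{Introduction}
A treatment that acts on few of the subjects who receive it produces a sparse mixture. Ingster \cite{ingster} and Donoho and Jin \cite{dj} determined when such a mixture can be told apart from a known null distribution. Huang \cite{huang} studied what can be done when the null distribution is seen only through a control sample.

In that setting, we observe two independent iid samples, $X_1,\dots,X_m$ from $F$ and $Y_1,\dots,Y_n$ from $G$, where $F$ and $G$ are continuous and unknown. The problem is to test
\begin{equation}\label{problem}
\cH_0: G=F \quad\text{versus}\quad \cH_1: G=(1-\eps)F+\eps F(\cdot-\mu),
\end{equation}
where $\eps\in(0,1/2)$ and $\mu>0$ may depend on $n$. We write $N=m+n$ and let $m,n\to\infty$ with
\begin{equation}\label{mn}
n/N\to\eta\in(0,1/2].
\end{equation}
A test is called asymptotically powerful when its two error probabilities both tend to zero. We write $\bar F=1-F$, and $x_n\gg y_n$ means $x_n/y_n\to\infty$.

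\subsection{The generalized Gaussian benchmark}
The standard example has $\eps=n^{-\beta}$ and $F$ with density proportional to $\exp(-|x|^\gamma/\gamma)$, $\gamma>0$. In the sparse regime $1/2<\beta<1$, one takes $\mu=(\gamma r\log n)^{1/\gamma}$ with $0<r<1$. For known $F$, the detection boundary is $r=\rho^*_\gamma(\beta)$ \cite{dj}, where $\rho^*_\gamma(\beta)=2\beta-1$ if $\gamma\le1$, and otherwise
\[
\rho^*_\gamma(\beta)=
\begin{cases}
(2^{1/(\gamma-1)}-1)^{\gamma-1}(\beta-\frac12), & \beta<1-2^{-\gamma/(\gamma-1)},\\
(1-(1-\beta)^{1/\gamma})^\gamma, & \beta\ge 1-2^{-\gamma/(\gamma-1)}.
\end{cases}
\]
In the dense regime $0<\beta<1/2$, one takes $\mu=n^{s-1/2}$ with $0<s<1/2$, and for $\gamma\ge1/2$ the boundary is $s=\beta$ \cite{aw}. No test is asymptotically powerful below these boundaries. We quote them for comparison only.

\subsection{The two-sample higher criticism test}
Let $F_m$, $G_n$ and $H_N=(mF_m+nG_n)/N$ be the empirical distribution functions of the two samples and of the pooled sample. The test rejects when
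\[
\hc=\sup_{t:\ 0<H_N(t)<1}\ \sqrt{\frac{mn}{N}}\ \frac{F_m(t)-G_n(t)}{\sqrt{H_N(t)(1-H_N(t))}}
\]
is large. This statistic goes back to Canner \cite{canner}. Finner and Gontscharuk \cite{fg} studied its null distribution, and Ledwina \cite{ledwina} gives a recent review.

The only earlier proof of Theorem~\ref{main} below that we know of is Huang's. Under the null, it relies on two limit theorems: the asymptotic equivalence of $\hc$ with its one-sample version \cite{fg}, and Jaeschke's extreme value limit for the latter \cite{jaeschke}. Under the alternative, much of the work goes into showing that the random denominator is close in ratio to a deterministic one. That step uses a lower bound on the expected tail counts and a rate of convergence in \eqref{mn}. The proof given here needs neither limit theorem and never estimates the denominator. Its only tools are the inequalities of Markov and Hoeffding.

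The devices we combine are not new. The expression of $\hc$ through ranks appears, in another form, in \cite{fg}. Concentration and a union bound were used for a different rank-based higher criticism by Arias-Castro, Huang and Verzelen \cite{ahv}, and, for two samples of equal size, in proofs of Vapnik's relative deviation inequality \cite{ast}. Conditioning an iid sequence on its sum at a polynomial cost comes from the method of types \cite{csiszar}. Looking at a single threshold under the alternative follows \cite{dj,huang}. Finally, the square root is the classical variance-stabilizing transformation for counts \cite{bartlett}; see \cite{okamoto} for binomial proportions, and \cite{dk} for its role in the higher criticism of two frequency tables.

\section{The power of the two-sample higher criticism test}
We use Hoeffding's inequality \cite[Theorem 2]{hoeffding} only for coin tosses.\footnote{For completeness: the log moment generating function $\psi$ of $B_i-p$ has $\psi(0)=\psi'(0)=0$, and $\psi''\le1/4$ because $\psi''(\theta)$ is a Bernoulli variance. So $\psi(\theta)\le\theta^2/8$, and \eqref{hoeffding} follows from Markov's inequality applied to $\exp(4x\sum_i a_i(B_i-p)/\|a\|)$.} If $B_1,\dots,B_N$ are iid Bernoulli$(p)$ and $a\in\mathbb{R}^N$ has Euclidean norm $\|a\|>0$, then
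\begin{equation}\label{hoeffding}
\P\Big(\sum_{i=1}^N a_i(B_i-p)\ge x\|a\|\Big)\le e^{-2x^2},\qquad x>0.
\end{equation}
The following is Theorem 1 of \cite{huang}, with the critical value used there.

\begin{thm}\label{main}
Consider problem \eqref{problem} under \eqref{mn}. Suppose that some sequence $t_n\to\infty$ satisfies
\begin{equation}\label{c1}
n\big(\bar F(t_n)\vee\eps\bar F(t_n-\mu)\big)\gg\log^2 n
\end{equation}
and
\begin{equation}\label{c2}
\frac{\sqrt n\,\eps\,[\bar F(t_n-\mu)-\bar F(t_n)]}{\sqrt{\bar F(t_n)+\eps\eta\bar F(t_n-\mu)}}\gg\log n,
\end{equation}
or else that a median $t$ of $F$ satisfies
\begin{equation}\label{c3}
\sqrt n\,\eps\,[\bar F(t-\mu)-\tfrac12]\gg\log n.
\end{equation}
Then the test that rejects when $\hc\ge\log n$ is asymptotically powerful.
\end{thm}

\begin{proof}
We bound both error probabilities for an arbitrary critical value $\lambda>0$.

\medskip\noindent\emph{Under the null.}
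Almost surely there are no ties. Let $\xi_i=1$ if the $i$th smallest pooled observation is an $X$, and $\xi_i=0$ otherwise. For $0<k<N$, let $a_k\in\mathbb{R}^N$ have entries $\mathbb{I}\{i\le k\}-k/N$. These entries sum to zero, and $\|a_k\|^2=k(N-k)/N$. If $H_N(t)=k/N$, then with $V=\xi_1+\dots+\xi_k$,
\[
F_m(t)-G_n(t)=\frac Vm-\frac{k-V}{n}=\frac{N}{mn}\langle a_k,\xi\rangle,
\qquad H_N(t)(1-H_N(t))=\frac{\|a_k\|^2}{N}.
\]
Therefore
\[
\hc=\frac{N}{\sqrt{mn}}\ \max_{0<k<N}\frac{\langle a_k,\xi\rangle}{\|a_k\|}.
\]
Let $B=(B_1,\dots,B_N)$ have iid Bernoulli$(m/N)$ entries. Under $\cH_0$, $\xi$ is uniform on the binary vectors with $m$ ones, so it has the law of $B$ given $\sum_iB_i=m$. This event has probability at least $1/(N+1)$, since $m$ is the mode of the binomial$(N,m/N)$ distribution. The union bound and \eqref{hoeffding} then give
\begin{equation}\label{type1}
\P_0(\hc\ge\lambda)
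\le(N+1)\sum_{k=1}^{N-1}\P\Big(\frac{\langle a_k,B\rangle}{\|a_k\|}\ge\frac{\lambda\sqrt{mn}}{N}\Big)
\le N^2\exp\Big(-\frac{2mn}{N^2}\lambda^2\Big).
\end{equation}

\medskip\noindent\emph{Under the alternative.}
Fix any $t$. Let $u=\bar F(t)$ and $v=\bar G(t)$, with empirical versions $\hat u=1-F_m(t)$ and $\hat v=1-G_n(t)$. Put
\[
\kappa=\sqrt{mn/N},\qquad \Delta=\kappa(\sqrt v-\sqrt u),\qquad \hat\Delta=\kappa(\sqrt{\hat v}-\sqrt{\hat u}).
\]
If $\hat\Delta>0$, then $\hat u<1-H_N(t)<\hat v$, because the middle term is a weighted average of the other two. In that case $0<H_N(t)(1-H_N(t))\le\hat v$, and so
\[
\hc\ge\kappa\,\frac{\hat v-\hat u}{\sqrt{\hat v}}\ge\kappa\,\frac{\hat v-\hat u}{\sqrt{\hat v}+\sqrt{\hat u}}=\hat\Delta.
\]
Since $m\hat u$ is binomial$(m,u)$,
\[
\E(\sqrt{\hat u}-\sqrt u)^2\le\frac{\E(\hat u-u)^2}{u}\le\frac1m.
\]
(If $u=0$, the left-hand side is zero.) Likewise $\E(\sqrt{\hat v}-\sqrt v)^2\le1/n$, so that $\E(\hat\Delta-\Delta)^2\le2\kappa^2(1/m+1/n)=2$. By Markov's inequality, whenever $\Delta>\lambda$,
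\begin{equation}\label{type2}
\P_1(\hc<\lambda)\le\P_1(\hat\Delta<\lambda)\le\frac{2}{(\Delta-\lambda)^2}.
\end{equation}

\medskip\noindent\emph{Conclusion.}
Take $\lambda=\log n$. By \eqref{mn}, we have $N\sim n/\eta$ and $mn/N^2\to\eta(1-\eta)>0$, so \eqref{type1} tends to zero. Next, $v-u=\eps[\bar F(t-\mu)-\bar F(t)]\ge0$ and $\kappa\sim\sqrt{(1-\eta)n}$. Hence, when $v>0$,
\[
\Delta\ge\frac{\kappa\,\eps\,[\bar F(t-\mu)-\bar F(t)]}{2\sqrt v},
\qquad\text{where}\quad
v\le\frac{\bar F(t)+\eps\eta\bar F(t-\mu)}{\eta}\quad\text{and}\quad v\le1.
\]
Under \eqref{c2}, take $t=t_n$ and use the first bound on $v$. Under \eqref{c3}, take the median and use the second. Either way $\Delta\gg\log n$, so \eqref{type2} tends to zero.
\end{proof}

The proof did not use \eqref{c1}, the assumption $t_n\to\infty$, or any rate of convergence in \eqref{mn}.

The optimality of the test in the generalized Gaussian model follows with the thresholds chosen in \cite{huang}. In the sparse regime, let $t_n=(\gamma q\log n)^{1/\gamma}$ with $r\le q\le1$, and put $d=(q^{1/\gamma}-r^{1/\gamma})^\gamma<q$. Then $\bar F(t_n)=n^{-q+o(1)}$ and $\bar F(t_n-\mu)=n^{-d+o(1)}$, so the left-hand side of \eqref{c2} is
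\[
n^{\frac12-\beta-d+\frac12\min(q,\,\beta+d)+o(1)}.
\]
As $q\le1$, the exponent has a positive limit as soon as
\begin{equation}\label{exponent}
\beta+d<(1+q)/2.
\end{equation}
If $\gamma\le1$, take $q=r$, and \eqref{exponent} reads $r>2\beta-1$. If $\gamma>1$, let $c=2^{-1/(\gamma-1)}$ and $r_\gamma=(1-c)^\gamma$, which is the value of the continuous increasing function $\rho^*_\gamma$ where its branches meet. For $r<r_\gamma$, take $q=r/r_\gamma$. Then $d=cq/2$, and \eqref{exponent} reads $r>(1/c-1)^{\gamma-1}(\beta-\frac12)$. For $r\ge r_\gamma$, take $q=1$, and \eqref{exponent} reads $r>(1-(1-\beta)^{1/\gamma})^\gamma$. In each case the condition is equivalent to $r>\rho^*_\gamma(\beta)$.

In the dense regime, the left-hand side of \eqref{c3} is of order $\sqrt n\,\eps\mu=n^{s-\beta}$. The test is thus asymptotically powerful for $s>\beta$, which matches the boundary when $\gamma\ge1/2$.

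\section{Other critical values}
The bounds \eqref{type1} and \eqref{type2} hold for all sample sizes, and \eqref{type2} does not use the form of $G$. A smaller critical value therefore gives a stronger result with no further work.

\begin{prp}
Assume \eqref{mn}. Under the alternative, let $F$ and $G$ be any continuous distribution functions, possibly depending on $n$, such that for some sequence $(t_n)$,
\[
\sqrt n\,\Big[\sqrt{\bar G(t_n)}-\sqrt{\bar F(t_n)}\Big]\gg\sqrt{\log n}.
\]
Then the test that rejects when $\hc\ge\lambda_n:=N\sqrt{2\log N/(mn)}$ is asymptotically powerful. The test calibrated by the exact null distribution of $\hc$, at any fixed level $\alpha\in(0,1)$, has power tending to one.
\end{prp}

\begin{proof}
By \eqref{type1}, $\P_0(\hc\ge\lambda_n)\le N^{-2}$. At $t=t_n$ we have $\Delta\gg\sqrt{\log n}$, while $\lambda_n=O(\sqrt{\log n})$, so \eqref{type2} gives $\P_1(\hc\ge\lambda_n)\to1$. On the event $\{\hc\ge\lambda_n\}$ the exact p-value is at most $N^{-2}$, which is eventually below $\alpha$.
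\end{proof}

In particular, with the critical value $\lambda_n$, the right-hand sides of \eqref{c2} and \eqref{c3} can be lowered from $\log n$ to $\sqrt{\log n}$.

\begin{thebibliography}{99}

\bibitem{ast} M.~Anthony and J.~Shawe-Taylor.
A result of Vapnik with applications.
\emph{Discrete Applied Mathematics}, 47:207--217, 1993.

\bibitem{ahv} E.~Arias-Castro, R.~Huang, and N.~Verzelen.
Detection of sparse positive dependence.
arXiv:1811.07105, 2018.

\bibitem{aw} E.~Arias-Castro and M.~Wang.
Distribution-free tests for sparse heterogeneous mixtures.
\emph{TEST}, 26(1):71--94, 2017.

\bibitem{bartlett} M.~S. Bartlett.
The square root transformation in analysis of variance.
\emph{Supplement to the Journal of the Royal Statistical Society}, 3:68--78, 1936.

\bibitem{canner} P.~L. Canner.
A simulation study of one- and two-sample Kolmogorov--Smirnov statistics with a particular weight function.
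\emph{Journal of the American Statistical Association}, 70(349):209--211, 1975.

\bibitem{csiszar} I.~Csisz\'ar.
The method of types.
\emph{IEEE Transactions on Information Theory}, 44(6):2505--2523, 1998.

\bibitem{dj} D.~Donoho and J.~Jin.
Higher criticism for detecting sparse heterogeneous mixtures.
\emph{The Annals of Statistics}, 32(3):962--994, 2004.

\bibitem{dk} D.~Donoho and A.~Kipnis.
Higher criticism to compare two large frequency tables, with sensitivity to possible rare and weak differences.
arXiv:2007.01958, 2020.

\bibitem{fg} H.~Finner and V.~Gontscharuk.
Two-sample Kolmogorov--Smirnov-type tests revisited: old and new tests in terms of local levels.
\emph{The Annals of Statistics}, 46(6A):3014--3037, 2018.

\bibitem{hoeffding} W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

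\bibitem{huang} R.~Huang.
Detecting sparse heterogeneous mixtures in a two-sample problem.
arXiv:2011.13496, 2020.

\bibitem{ingster} Y.~I. Ingster.
Some problems of hypothesis testing leading to infinitely divisible distributions.
\emph{Mathematical Methods of Statistics}, 6(1):47--69, 1997.

\bibitem{jaeschke} D.~Jaeschke.
The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals.
\emph{The Annals of Statistics}, 7(1):108--115, 1979.

\bibitem{ledwina} T.~Ledwina.
On weighted Kolmogorov--Smirnov-type tests for the two-sample problem.
arXiv:2612.05321, 2026.

\bibitem{okamoto} M.~Okamoto.
Some inequalities relating to the partial sum of binomial probabilities.
\emph{Annals of the Institute of Statistical Mathematics}, 10:29--35, 1959.

\end{thebibliography}

\end{document}
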